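\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Overshoot and Descent of the Real Log Canonical Threshold of Tensor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian generalization error of CP tensor decomposition is determined by its real log canonical threshold (RLCT). We ask whether the RLCT can exceed the value $IJK/2$ of the unconstrained $I\times J\times K$ model, and whether it can decrease when a component is added. Neither happens for matrices. We prove that both happen for real tensors. With $K$ components, some true tensor has RLCT above $IJK/2$ if and only if $I,J\ge4$ and $(I-1)(J-1)+3\le K\le IJ-4$. We also bound the excess. For $K=(I-1)J$ and large $J$, the bound is attained exactly when $I$ is at most the Radon--Hurwitz number of $J$. In all our examples one more component removes the excess, so rank selection by the marginal likelihood is inconsistent.
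\end{abstract}

\section{Introduction}

The CP model with $H$ components for a random tensor $X\in\R^{I\times J\times K}$ is
\begin{equation}\label{model}
p(X|w)\propto\exp\Big(-\frac12\|X-\Phi(w)\|^2\Big),\qquad
\Phi(w)=\sum_{h=1}^H a_h\otimes b_h\otimes c_h,
\end{equation}
where $w=(A,B,C)$ consists of the matrices with columns $a_h\in\R^I$, $b_h\in\R^J$ and $c_h\in\R^K$. Suppose that $n$ samples are drawn from this model with mean $T_0$. By singular learning theory \cite{W}, the Bayes generalization error $G_n$ and the marginal likelihood $Z_n(H)$ satisfy
\begin{equation}\label{asym}
\mathbb{E}[G_n]=\frac{\lambda_H}{n}+o\Big(\frac1n\Big),\qquad
-\log Z_n(H)=nS_n+\lambda_H\log n+O_p(\log\log n).
\end{equation}
Here $\lambda_H=\lambda_H(T_0)$ is the real log canonical threshold (RLCT), and the empirical entropy $S_n$ does not depend on $H$. The unconstrained model, in which every entry of the mean is a free parameter, has RLCT $IJK/2$.

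For matrix factorization the RLCT was determined by Aoyagi and Watanabe \cite{AW}. It is nondecreasing in $H$ and never exceeds half the number of entries. Monotonicity of this kind is what makes the marginal likelihood prefer small models. For generic true distributions it is also an assumption in the consistency theory of the singular BIC \cite{DP}.

For the model \eqref{model}, Yoshida and Watanabe \cite{YW} gave an upper bound, which is $(H(I+J+K)-2)/2$ when $T_0$ has rank $H$. It can be much larger than $IJK/2$, whereas their numerical estimates level off near $IJK/2$. Some of the estimates even go down as the model grows, and they suggest that a larger set of decompositions lowers the RLCT. This leads to two questions about a fixed true tensor. Can the RLCT lie above $IJK/2$, so that the rank constraint makes prediction worse although it is correct? Can an additional component strictly lower the RLCT? We call these phenomena \emph{overshoot} and \emph{descent}. In this paper we show that both occur, and for $H=K$ we classify the formats that admit an overshoot. We know of no earlier proof of either phenomenon for this model.

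The closest geometric work concerns typical ranks. Sumi, Miyazaki and Sakata \cite{SMS} related them to nonsingular bilinear maps and to Radon--Hurwitz numbers. Breiding, Eggleston and Rosana \cite{BER} studied them through the rank-one matrices in the span of the slices. We use the same description of decompositions. Those papers treat generic tensors, at which there is no overshoot, and our task is to control all real decompositions of special tensors. That real thresholds can exceed complex ones is well known \cite{S}.

The second section states the main theorem, and the third section proves it. The fourth section compares it with the earlier bound and describes what remains open.

\section{Settings and Main Result}

All tensors, ranks and decompositions are real.

\begin{definition}[RLCT]
For an analytic map $f$ with $f(x)=0$, let $\theta_x(f)$ be the supremum of the numbers $\sigma\ge0$ for which $\|f\|^{-\sigma}$ is integrable near $x$. If $T_0$ has rank at most $H$, put
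\[
\lambda_H(T_0)=\frac12\min\{\theta_w(\Phi-T_0)\mid \Phi(w)=T_0\}.
\]
\end{definition}

For a polynomial map, $\theta_x$ takes finitely many values by resolution of singularities, so the minimum exists. The Kullback--Leibler divergence of \eqref{model} is $\|\Phi(w)-T_0\|^2/2$. Hence $\lambda_H(T_0)$ is the RLCT in the sense of \cite{W,YW} for every prior that is smooth and positive on a sufficiently large closed ball and zero outside it. We use such priors throughout. For any other bounded prior with compact support, the RLCT is at least $\lambda_H(T_0)$.

Let $s(I)=2^m$, where $m$ is the number of integers $0<j<I$ congruent to $0,1,2$ or $4$ modulo $8$. Thus $s(4)=4$, $s(5)=\dots=s(8)=8$ and $s(9)=16$. The number $s(I)$ divides $J$ exactly when $I$ is at most the Radon--Hurwitz number of $J$.

\begin{theorem}[Main Theorem]\label{main}
Let $K\le IJ$, and put
\[
d=IJ-K,\qquad \nu=\min\{I,\ J,\ d,\ I+J-d\}.
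\]
\begin{enumerate}[(a)]
\item Every $T_0\in\R^{I\times J\times K}$ of rank at most $K$ satisfies
\begin{equation}\label{bound}
\lambda_K(T_0)\le\frac{IJK}{2}+\frac K4\max\{\nu-3,0\}.
\end{equation}
\item If $\nu\ge4$, there is a tensor $T_0$ of rank $K$ with
\[
\lambda_K(T_0)\ge\frac{IJK}{2}+\frac14,\qquad \lambda_{K+1}(T_0)\le\frac{IJK}{2}.
\]
\item Let $4\le I\le J$ and $K=(I-1)J$, so that $\nu=I$. If equality holds in \eqref{bound} for some $T_0$, then $s(I)$ divides $J$. Conversely, for each $I\ge4$ and every sufficiently large multiple $J$ of $s(I)$, there is a tensor $T_0$ of rank $K$ with
\[
\lambda_K(T_0)=\frac{IJK}{2}+\frac{K(I-3)}{4},\qquad \lambda_{K+1}(T_0)\le\frac{IJK}{2}.
\]
\end{enumerate}
\end{theorem}

If $H=K>IJ$, every tensor has a decomposition whose matrices $a_h\otimes b_h$ span $\R^{I\times J}$. The differential of $\Phi$ is onto there, so $\lambda_K\le IJK/2$. Therefore an overshoot with $H=K$ is possible if and only if
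\[
I,J\ge4\quad\text{and}\quad (I-1)(J-1)+3\le K\le IJ-4 .
\]

\begin{corollary}\label{cor}
\begin{enumerate}[(a)]
\item For the tensors constructed in Theorem \ref{main}(b) and (c) and all large $n$, the model with the correct rank has a larger expected generalization error than the unconstrained model. Moreover, $Z_n(K+1)/Z_n(K)\to\infty$ in probability.
\item For every $M>0$ and all sufficiently large $N$, there is an $N\times N\times N$ tensor of rank $H\le N$ with $\lambda_{H+1}\le\lambda_H-MN$.
\end{enumerate}
\end{corollary}

\section{Proof of the Main Theorem}

\subsection{Preliminary}

We write $f\sim g$ if each of $\|f\|$ and $\|g\|$ is locally bounded by a constant multiple of the other. The following facts are standard \cite{W}.

\begin{lemma}\label{basic}
\begin{enumerate}[(a)]
\item If $\|f\|\le C\|g\|$ near $x$, then $\theta_x(f)\le\theta_x(g)$. Analytic changes of coordinates and unused variables do not affect $\theta$.
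\item If $f$ and $g$ depend on disjoint variables, the threshold of $(f,g)$ is the sum of their thresholds. For $y\in\R^r$, we have $\theta_0(y)=r$ and $\theta_0(\|y\|^2)=r/2$.
\item If $\sigma<\theta_x(f)$, then $\theta_{x'}(f)\ge\sigma$ at all zeros $x'$ near $x$.
\end{enumerate}
\end{lemma}

In particular, a map into $\R^r$ has threshold $r$ wherever its differential is onto.

\begin{lemma}\label{manifold}
Suppose that $f$ vanishes on an analytic submanifold $S$ of codimension $q$, and that its differential $Df$ has rank at most $\rho$ on $S$. Then $\theta_x(f)\le(q+\rho)/2$ for $x\in S$.
\end{lemma}

\begin{proof}
Take coordinates $(z,y)$ with $S=\{y=0\}$. Then $f=G(z)y+O(\|y\|^2)$, where $G(z)$ is bounded and has rank at most $\rho$. For each $z$, the set $\{\|y\|\le\sqrt\epsilon,\ \|G(z)y\|\le\epsilon\}$ has volume at least a constant times $\epsilon^{(q+\rho)/2}$. On this set $f=O(\epsilon)$. Thus $\|f\|^{-\sigma}$ is not integrable for $\sigma>(q+\rho)/2$.
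\end{proof}

We identify a bilinear map $\beta:\R^I\times\R^J\to\R^d$ with a linear map on $\R^{I\times J}$. A \emph{zero} of $\beta$ is a pair of nonzero real vectors with $\beta(a,b)=0$. We call $\beta$ \emph{admissible} if the linear map is onto and its kernel $L$ is spanned by the matrices $a\otimes b$ of its zeros. In that case, put
\[
\Theta(\beta)=\min\sum_h\theta_{(a_h,b_h)}(\beta),
\]
where the minimum is over all \emph{bases of zeros}, that is, families of zeros for which the $a_h\otimes b_h$ form a basis of $L$. The \emph{slices} of $T_0$ are its $K$ matrices of size $I\times J$.

\begin{lemma}\label{reduction}
Let $\beta$ be admissible with kernel $L$, and let $H=\dim L$. If the slices of $T_0\in\R^{I\times J\times K}$ lie in $L$, then
\[
2\lambda_H(T_0)\le HK+\Theta(\beta).
\]
If they span $L$, then $T_0$ has rank $H$ and equality holds.
\end{lemma}

\begin{proof}
Let $V=V(A,B)$ be the $IJ\times H$ matrix with columns $a_h\otimes b_h$, so that $\Phi$ unfolds to $VC^T$. Every basis of zeros gives a decomposition $T_0=V_0C_0^T$. Choose a linear map $\pi:\R^{I\times J}\to\R^H$ with $\pi V_0=\Id$. Then $(\pi,\beta)$ is a linear isomorphism.

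Near this decomposition, we may replace the coordinates $C$ by the $HK$ entries of $W=\pi VC^T-C_0^T$. We obtain
\[
\Phi-T_0\sim\big(W,\ \beta V\,(\pi V)^{-1}(C_0^T+W)\big).
\]
The norm of the right side is at most a constant times $\|(W,\beta V)\|$. The two are equivalent if $C_0$ has rank $H$. The columns $\beta(a_h,b_h)$ of $\beta V$ depend on disjoint variables, so Lemma \ref{basic} gives the inequality.

If the slices span $L$, the unfolding of $T_0$ has rank $H$. In every decomposition with $H$ components, the columns of $V$ then form a basis of $L$ and $C$ has rank $H$. This proves the rest.
\end{proof}

When $H=K$, we have $K^2+Kd=IJK$, and the lemma reads
\begin{equation}\label{excess}
2\lambda_K(T_0)-IJK\le\Theta(\beta)-Kd,
\end{equation}
with equality if the slices span $L$.

\begin{lemma}\label{onemore}
Let $\beta$ be admissible, and let the slices of $T_0$ be a basis of its kernel $L$. Suppose that $\rank D\beta\ge d-1$ at every member of some basis of zeros. Then $T_0$ has a decomposition with $K+1$ components at which $D\Phi$ is onto. In particular, $\lambda_{K+1}(T_0)\le IJK/2$.
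\end{lemma}

\begin{proof}
Write $T_0=\sum_{h=1}^Ka_h\otimes b_h\otimes c_h$ using that basis. The $c_h$ form a basis of $\R^K$. Let $R_h$ be the image of $D\beta$ at $(a_h,b_h)$. Since the values of $\beta$ span $\R^d$, a generic pair $(a_*,b_*)$ satisfies $R_h+\R\beta(a_*,b_*)=\R^d$ for all $h$.

Add the component $(a_*,b_*,0)$. Varying $C$ shows that the image of $D\Phi$ contains $(L+\R\,a_*\otimes b_*)\otimes\R^K$. Varying also $a_h$ and $b_h$ shows that it contains $\R^{I\times J}\otimes c_h$ for each $h\le K$.
\end{proof}

\subsection{Preparing for the Upper Bound}

\begin{lemma}\label{bilinear}
At every zero of a bilinear map $\beta:\R^I\times\R^J\to\R^d$,
\[
\theta(\beta)\le d+\tfrac12\max\{\nu-3,0\},\qquad \nu=\min\{I,J,d,I+J-d\}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{basic}(c), it suffices to find a zero satisfying the bound in each open neighborhood $O$ of the given zero. If $D\beta$ is onto at a zero in $O$, then $\theta=d$ there. So assume that $\rank D\beta\le d-1$ at all zeros in $O$.

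Choose a zero $(a,b)\in O$ that maximizes $\rho_2=\rank\beta(a,\cdot)$, and put $\rho_1=\rank\beta(\cdot,b)$. If $a'$ is near $a$ and $\beta(a',b)=0$, then $\beta(a',\cdot)$ has rank exactly $\rho_2$, by semicontinuity and maximality. Hence
\[
S=\{(a',b')\mid \beta(a',b)=0,\ \beta(a',b')=0\}
\]
is a submanifold of codimension $\rho_1+\rho_2$ near $(a,b)$. The two partial maps have nonzero kernels and are restrictions of $D\beta$. Thus $\rho_1\le\min\{I,d\}-1$ and $\rho_2\le\min\{J,d\}-1$, so $\rho_1+\rho_2\le d+\nu-2$. Lemma \ref{manifold} with $\rho=d-1$ gives $\theta\le d+(\nu-3)/2$.
\end{proof}

The case of equality is restricted by topology. The last paragraph of the next proof is the familiar argument for odd families of invertible matrices; see \cite{FRS}.

\begin{lemma}\label{topology}
Let $I\ge4$ and $d=J$. If $\theta(\beta)=J+(I-3)/2$ at every zero of $\beta$, then $s(I)$ divides $J$.
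\end{lemma}

\begin{proof}
Write $\beta(a,b)=M(a)b$ with a square matrix $M(a)$. Since $\theta>J$, the differential is not onto at any zero. Let $(a,b)$ be a zero and $\kappa=\dim\ker M(a)$. Lemma \ref{manifold}, applied to $\R a\times\ker M(a)$ near $(a,b)$, gives $\theta\le J+(I-2-\kappa)/2$. Hence $\kappa=1$.

Gaussian elimination near $a$ now gives $\theta_{(a,b)}(\beta)=J-1+\theta_a(\det M)$. So $\theta_a(\det M)>1$, and $1/|\det M|$ is locally integrable on $\R^I\setminus\{0\}$. If $\det M$ took both signs, it would vanish somewhere on each member of an open family of parallel segments avoiding the origin. By Fubini's theorem this contradicts integrability. After changing the sign of a row, we may therefore assume $\det M\ge0$. In particular, $J$ is even.

The matrix $G=M+(\adj M)^T$ is then an odd function of $a$, and
\[
G^TG=M^TM+2(\det M)\Id+(\adj M)(\adj M)^T.
\]
This is positive definite where $\det M>0$. Where $\ker M=\R b$, we have $\adj M=bv^T$ with $v\ne0$, so it is positive definite there too.

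Thus $G$ is an odd continuous map $S^{I-1}\to GL_J(\R)$. It trivializes the sum of $J$ copies of the tautological line bundle $\xi$ over $\R P^{I-1}$. By Adams \cite[Theorem 7.4]{A}, the class $\xi-1$ has order $s(I)$ in $\widetilde{KO}(\R P^{I-1})$. Hence $s(I)$ divides $J$.
\end{proof}

\subsection{Preparing for the Existence of an Overshoot}

We begin with the format $4\times4\times12$. Identify $\R^4$ with the $2\times2$ matrices, and let $a^\circ$ denote the traceless part of $a$. The adjugate is linear in this size, so
\[
\beta_0(a,b)=\big((a\adj b)^\circ,\ \langle a^\circ,b^\circ\rangle\big)\in\R^3\times\R,
\qquad \chi(a,b)=\tr(a\adj b)
\]
are bilinear. Here $\langle\ ,\ \rangle$ is the Frobenius inner product. For $z\in\R^2\setminus\{0\}$, let $G_z$ be the positive definite matrix $\|z\|^2\Id-zz^T/2$.

\begin{lemma}\label{seed}
The zeros of $\beta_0$ are of two types.
\begin{enumerate}[(1)]
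\item Both $a$ and $b$ are scalar matrices. Here $\chi\neq0$, $\rank D\beta_0=3$ and $\theta=9/2$.
\item $a=uz^T$ and $b=vz^T$ with $u^TG_zv=0$. Here $\chi=0$, $\rank D\beta_0=4$ and $\theta=4$.
\end{enumerate}
The zeros of type 2 span the $11$-dimensional space $\ker\beta_0\cap\ker\chi$. Also, $\theta(\beta_0)\ge4$ at the pairs with $a=0$ or $b=0$.
\end{lemma}

\begin{proof}
The first three equations say that $a\adj b$ is scalar. If $a$ or $b$ is invertible, this makes $a$ and $b$ proportional, and the last equation makes them scalar. Otherwise $a=uz^T$, $b=vz'^T$ and $a\adj b=0$. With $R$ the rotation by $\pi/2$, we have $\adj b=(Rz')(Rv)^T$. So we may take $z'=z$, and then $\langle a^\circ,b^\circ\rangle=u^TG_zv$.

Near a zero of type 1, write $a\adj b=\mu\Id+W$ with $W$ traceless, and use $(\mu,W,b)$ as coordinates. Since $a=(\mu\Id+W)b/\det b$ and $\mu\ne0$, we get $\beta_0\sim(W,\|b^\circ\|^2)$. The differential has rank $3$, and $\theta=3+3/2$.

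At a zero of type 2, the differential of $a\adj b$ has image $\{W\mid (Ru)^TWv=0\}$. The vectors $u,v$ are independent because $G_z$ is definite. So this hyperplane does not contain $\Id$, and it projects onto the traceless matrices. Varying $v$ alone changes only the fourth coordinate of $\beta_0$. Hence $D\beta_0$ is onto.

The tensors $uz^T\otimes vz^T$, with no condition on $u,v,z$, span a space of dimension $12$. Its linear functionals are $u^TP_zv$, where $P_z$ is a matrix of quadratic forms in $z$. Such a functional vanishes on all zeros of type 2 exactly when $P_z$ is proportional to $G_z$ for each $z$. The entries of $G_z$ are coprime, so the factor of proportionality is constant. The span therefore has dimension $11$. Since $\dim\ker\beta_0=12$ and $\chi\neq0$ on type 1, this span is $\ker\beta_0\cap\ker\chi$.

Finally, $\|\beta_0\|^{-\sigma}$ is integrable on $S^3\times S^3$ for $\sigma<4$. Polar coordinates in $a$ and in $b$ give the last assertion.
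\end{proof}

\begin{lemma}\label{allformats}
If $\nu\ge4$, there is an admissible $\beta:\R^I\times\R^J\to\R^d$ with $\Theta(\beta)\ge Kd+1/2$, where $K=IJ-d$. It has a basis of zeros at which $\rank D\beta\ge d-1$.
\end{lemma}

\begin{proof}
Put $e=d-4$, so that $0\le e\le I+J-8$. Write $a=(a',a'')$ and $b=(b',b'')$ with $a',b'\in\R^4$, and let $\beta_0$ and $\chi$ act through $(a',b')$. We take $\beta=(\beta_0,\gamma)$ for a suitable bilinear map $\gamma$ into $\R^e$.

Let $Y_i$ be the cone of matrices $a\otimes b$ for which $(a',b')$ has type $i$. Then $Y_1$ and $Y_2$ are manifolds of dimensions $I+J-7\ge e+1$ and $I+J-5\ge e+3$. On $Y_2$, the vectors $a'',b''$ are arbitrary, and each of $a',b'$ ranges over a spanning set of $\R^4$. So Lemma \ref{seed} shows that $Y_2$ spans
\[
L_2=\ker\beta_0\cap\ker\chi\subset\R^{I\times J},\qquad \dim L_2=IJ-5.
\]
The complex Zariski closure $\overline{Y_2}$ is irreducible, because $v=tRG_zu$ gives a polynomial parametrization.

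Fix $y_1\in Y_1$ and $y_2\in Y_2$. The tangent space of $Y_2$ at $y_2$ lies in $L_2$, so it does not contain $y_1$. Every tangent vector of $Y_1$ has its $(a',b')$ block proportional to $\Id\otimes\Id$, so the tangent space at $y_1$ does not contain $y_2$. A generic $\gamma$ vanishing at $y_1$ and $y_2$ therefore has rank $e$ on both tangent spaces. By the implicit function theorem, all $\gamma$ in a nonempty open set satisfy:
\begin{enumerate}[(i)]
\item For $i=1,2$, the kernel of $\gamma$ meets $Y_i$ at a point where $\gamma$ has rank $e$ on the tangent space.
\end{enumerate}
Almost every $\gamma$ also satisfies:
\begin{enumerate}[(i)]\setcounter{enumi}{1}
\item $\overline{Y_2}\cap\ker\gamma$ is irreducible and spans the complexification of $L_2\cap\ker\gamma$, which has dimension $K-1$.
\item $\theta(\beta)\ge\theta(\beta_0)+e$ at every zero of $\beta$.
\end{enumerate}
Property (ii) follows by applying Bertini's theorem $e$ times: a general hyperplane section of an irreducible nondegenerate projective variety of dimension at least two is irreducible and spans the hyperplane \cite[Proposition 18.10]{H}.

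For (iii) we may assume $e>0$. Let $O$ be a closed ball on which $a,b\ne0$ and $\|\beta_0\|^{-\sigma}$ is integrable, and let $0<\sigma'<e$. The integral of $\|\gamma(a,b)\|^{-\sigma'}$ over a bounded set of maps $\gamma$ is bounded uniformly on $O$. By Fubini's theorem, the right side of
\[
\|\beta\|^{-\sigma-\sigma'}\le\|\beta_0\|^{-\sigma}\|\gamma\|^{-\sigma'}
\]
is integrable on $O$ for almost every $\gamma$. Countably many choices of $(O,\sigma,\sigma')$ give (iii).

Choose $\gamma$ with all three properties. Near the point in (i), the real manifold $Y_2\cap\ker\gamma$ has full dimension in the variety in (ii), so it is Zariski dense there. It supplies $K-1$ independent zeros at which $D\beta$ is onto. The point of $Y_1$ supplies one more, at which $\rank D\beta\ge3+e=d-1$. Thus $\beta$ is admissible. By (iii), every zero has $\theta\ge d$. Every basis of zeros has a member with $\chi\ne0$. This member is of type 1, so it has $\theta\ge d+1/2$.
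\end{proof}

\subsection{Preparing for the Case of Equality}

For equality in \eqref{bound}, every zero of $\beta$ must have the largest possible threshold, and the zeros must still span the kernel. We place them over a grid, which is the zero set of a sum of squares. We encode a computation of this sum in a matrix, in the manner of Valiant \cite{V}. The difficulty is the spanning condition, and the next lemma provides the freedom needed for it.

\begin{lemma}\label{grid}
Let $r\ge2$ and $\Gamma=\{1,\dots,k\}^r$. Let $Q_\tau(x)=Q(x)+\tau\cdot x$ be quadratic polynomials that are positive and irreducible over $\mathbb C$ for $\tau$ in an open ball. Let $\delta<k$ and $j=\lfloor(k-1-\delta)/2\rfloor$. Let $U$ be a space of functions on $\Gamma$ with $\dim U<\binom{j+2}{2}$. Then, for $\tau$ outside a nowhere dense set, every polynomial $P$ with $\deg P\le\delta$ and $(P/Q_\tau)|_\Gamma\in U$ is divisible by $Q_\tau$.
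\end{lemma}

\begin{proof}
The exceptional $\tau$ form a semialgebraic set. Suppose that it has an interior point. By semialgebraic choice \cite{BCR}, on some open set we can choose a counterexample $P_\tau$ depending analytically on $\tau$. All derivatives of $(P_\tau/Q_\tau)|_\Gamma$ with respect to $(\tau_1,\tau_2)$ lie in $U$. They have the form
\[
\partial^\alpha\frac{P_\tau}{Q_\tau}
=\frac{(-1)^{|\alpha|}|\alpha|!\,P_\tau x_1^{\alpha_1}x_2^{\alpha_2}+Q_\tau R_\alpha}{Q_\tau^{|\alpha|+1}},
\]
with a polynomial numerator of degree at most $\delta+2|\alpha|$.

Fix $\tau$. The derivatives with $|\alpha|\le j$ satisfy a nontrivial linear relation. Let $l$ be its highest order, and multiply it by $Q_\tau^{l+1}$. We get a polynomial of degree less than $k$ that vanishes on $\Gamma$, hence identically. So $Q_\tau$ divides $P_\tau\,g(x_1,x_2)$ for a nonzero binary form $g$. Over $\mathbb C$, the form $g$ is a product of linear factors. Thus $Q_\tau$ divides $P_\tau$, a contradiction.
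\end{proof}

\begin{lemma}\label{extremal}
Let $I\ge4$. For every sufficiently large multiple $J$ of $s(I)$, there is an admissible $\beta:\R^I\times\R^J\to\R^J$ such that, at every zero,
\[
\theta(\beta)=J+\frac{I-3}{2},\qquad \rank D\beta=J-1.
\]
\end{lemma}

\begin{proof}
Put $s=s(I)$, $r=I-1$, $m_0=Is$ and $J=st$. Write
\[
t=m+1+r(k-1),\qquad 2m_0\le m<2m_0+r.
\]
As $J$ grows, $k\to\infty$ and $m$ stays bounded. Let $a=(a_0,\dots,a_r)$, and identify $\Gamma=\{1,\dots,k\}^r$ with the set of points $a=(1,x)$.

We build a list of $J$ rational functions of $a$, homogeneous of degree zero and analytic on $\R^I\setminus\{0\}$. At each stage, $U$ denotes the space of functions on $\Gamma$ spanned by the products of a linear form with a function already listed. Always $\dim U\le IJ=O(k)$. So Lemma \ref{grid} applies to any fixed degree $\delta$ once $k$ is large.

\medskip\noindent\emph{Choice of denominators.}
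Put
\[
Q_*=\|a\|^2,\qquad \zeta=a_0^2/Q_*,\qquad \omega_\alpha=\zeta^{2\alpha}\quad(1\le\alpha\le m_0).
\]
All other denominators are chosen from the family
\[
Q_\tau=a_0^2+\sum_{i=1}^r i\,a_i^2+a_0\sum_{i=1}^r\tau_ia_i,\qquad\|\tau\|<1 .
\]
These forms are positive definite. They are irreducible over $\mathbb C$, and so are their restrictions to real hyperplanes, because $r\ge3$.

Call $Q=Q_\tau$ \emph{free for $U$} if, for all cubic forms $P_\alpha$,
\[
\sum_\alpha P_\alpha\omega_\alpha/Q\in U\quad\Longrightarrow\quad Q\mid P_\alpha\ \text{ for every }\alpha .
\]
Such a $Q$ exists at every stage. Indeed, Lemma \ref{grid} applied to the space $Q_*^{2m_0}U$ gives a $Q$ for which the hypothesis implies
\[
Q\ \Big|\ \sum_\alpha P_\alpha a_0^{4\alpha}Q_*^{2(m_0-\alpha)}.
\]
Suppose that $\alpha$ is the least index with $Q\nmid P_\alpha$. Cancelling $a_0^{4\alpha}$ gives $P_\alpha Q_*^{2(m_0-\alpha)}\in(Q,a_0^4)$. The sequence $Q,a_0^4,Q_*$ is regular, since $Q$ and $Q_*$ are coprime modulo $a_0$. Hence $P_\alpha\in(Q,a_0^4)$. As $P_\alpha$ is cubic, $Q\mid P_\alpha$, a contradiction.

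\medskip\noindent\emph{The first $t$ functions.}
Start the list with $1,\zeta,\dots,\zeta^m$. A relation $\sum_j\ell_j\zeta^j=0$ on $\Gamma$, with linear forms $\ell_j$, holds identically when $k>2m+1$. Comparing poles along $Q_*=0$ then shows that all $\ell_j$ vanish. So $\dim U=I(m+1)$.

Next put $g_{i0}=1$, and add one at a time the functions
\[
g_{ij}=g_{i,j-1}\,(a_i-ja_0)^2/Q_{ij}\qquad(1\le i\le r,\ 1\le j\le k-2).
\]
The function $g=g_{i,j-1}(a_i-ja_0)^2$ has no zero on the two subgrids $x_i=k-1$ and $x_i=k$. On each of them, apply Lemma \ref{grid} to the restriction of $U$ divided by $g$, with $\delta=1$ and $\tau_i=0$. We obtain a $Q_{ij}$ such that $\ell g_{ij}\in U$ forces the linear form $\ell$ to vanish on both hyperplanes, and so to be zero. Thus each $g_{ij}$ raises $\dim U$ by $I$.

Now choose $Q$ free for $U$, and put $q_i=(a_i-ka_0)^2$. Let $\Omega$ be a skew-symmetric $r\times r$ matrix whose entries above the diagonal are distinct functions $\omega_\alpha$. For a real number $\eta$, add the $r$ functions
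\[
v_i=\Big(g_{i,k-2}\,(a_i-(k-1)a_0)^2+\eta\sum_j\Omega_{ij}q_j\Big)\Big/Q .
\]
The map $(\ell_i)\mapsto\sum_i\ell_iv_i \bmod U$ has the form $\Lambda_0+\eta\Lambda_1$. If $(\ell_i)\in\ker\Lambda_1$, freeness gives $Q\mid\ell_iq_j-\ell_jq_i$ for $i<j$. The quadrics $q_i,q_j,Q$ form a regular sequence, so they have no syzygy with linear coefficients. Hence all $\ell_i$ vanish. Thus $\Lambda_1$ is injective, and we choose $\eta$ so large that $\Lambda_0+\eta\Lambda_1$ is injective.

The list now consists of $t$ functions $f_1=1,f_2,\dots,f_t$, and $\dim U=It$. By skew-symmetry,
\begin{equation}\label{F}
F(a):=\sum_{i=1}^rq_iv_i=\sum_{i=1}^r\frac{\prod_{j=1}^k(a_i-ja_0)^2}{Q\prod_{j=1}^{k-2}Q_{ij}} .
\end{equation}
The zeros of $F$ in $\R^I\setminus\{0\}$ are exactly the multiples of the points $(1,x)$ of $\Gamma$. Near each of them $F\sim\sum_i(a_i-x_ia_0)^2$, so $\theta(F)=r/2$.

Replace the functions $f_j$ by unknowns $u_j$. For $j\ge2$, the recursion defining $f_j$, multiplied by its denominator, becomes an equation $n_j(a,u)=0$. It expresses $u_j$, times a positive definite form, through earlier unknowns. Let $n_1(a,u)$ be $\sum_iq_iv_i$ written in the unknowns. Every $n_j$ is quadratic in $a$ and linear in $u$, and for $a\neq0$,
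\begin{equation}\label{n}
(n_1,\dots,n_t)\sim\big(F(a)u_1,\ u_2-f_2(a)u_1,\ \dots,\ u_t-f_t(a)u_1\big).
\end{equation}

\medskip\noindent\emph{Making the equations bilinear.}
By the Hurwitz--Radon theorem \cite{Sh}, there is an $s\times s$ matrix $E(a)$ of linear forms with $E^TE=\|a\|^2\Id$. After an orthogonal change of rows, its first column is $(a,0)\in\R^I\times\R^{s-I}$. Let $E'$ consist of the other columns.

For $j=1,\dots,t$ in turn, choose $Q$ free for the current $U$, and take linear coordinates $\tilde a$ with $Q=\|\tilde a\|^2$. Write $n_j=(\tilde a,0)^Tp_0(a,u)$ with $p_0$ bilinear. Let $\psi_\alpha$ be a basis of the linear maps $\psi:\R^I\to\R^s$ with $(\tilde a,0)^T\psi(a)=0$. There are at most $m_0$ of them. Put
\[
p(a,u)=p_0(a,u)+\eta\sum_\alpha\psi_\alpha(a)\,u_{[\alpha]},
\]
where $u_{[\alpha]}$ is the unknown that represents $\omega_\alpha$, and $\eta$ is again to be chosen. Introduce unknowns $y_j\in\R^{s-1}$ and the $s$ bilinear forms
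\[
\beta_j=E'(\tilde a)y_j-p(a,u).
\]
They satisfy
\begin{equation}\label{E}
E(\tilde a)^T\beta_j=\big(-n_j,\ Qy_j-E'(\tilde a)^Tp\big).
\end{equation}
Add to the list the $s-1$ entries of $y_j(a)=E'(\tilde a)^Tp(a,f(a))/Q$.

We claim that, for large $\eta$, this raises $\dim U$ by at least $I(s-1)-s$. For a vector $\ell$ of $s-1$ linear forms, write the map $\ell\mapsto\ell^Ty_j(a)\bmod U$ as $\Lambda_0+\eta\Lambda_1$. It suffices to show that $\dim\ker\Lambda_1\le s$.

Let $\ell\in\ker\Lambda_1$, and put $\xi=E'(\tilde a)\ell=(\xi_0,\dots,\xi_{s-1})$. By freeness, $Q\mid\xi^T\psi_\alpha$ for all $\alpha$. Hence, modulo $Q$,
\[
\tilde a_0\xi_i\equiv\tilde a_i\xi_0\quad(i\le r),\qquad \tilde a_0\xi_i\equiv0\quad(i>r).
\]
The sequence $Q,\tilde a_0,\tilde a_1$ is regular, so $\xi_0\equiv\mu\tilde a_0$ for a linear form $\mu$. Since $Q$ is irreducible, it follows that $\xi=\mu\cdot(\tilde a,0)+Qv$ for a constant $v\in\R^s$. Multiplying by $E'(\tilde a)^T$ gives $\ell=E'(\tilde a)^Tv$. This proves the claim.

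\medskip\noindent\emph{The resulting map.}
Put $b=(u,y_1,\dots,y_t)\in\R^J$ and $\beta=(\beta_1,\dots,\beta_t)\in\R^J$. Let $b(a)$ be the full list of functions. By \eqref{n} and \eqref{E}, for $a\ne0$,
\[
\beta\sim\big(F(a)b_1,\ b_2-b_2(a)b_1,\ \dots,\ b_J-b_J(a)b_1\big).
\]
Up to scaling, the zeros are therefore the pairs $(a,b(a))$ with $a\in\Gamma$. By \eqref{F}, each has $\theta=J-1+r/2$ and $\rank D\beta=J-1$.

Where $F(a)\ne0$, the map $\beta(a,\cdot)$ is invertible. So $\beta$ is onto, and its kernel has dimension $(I-1)J$. The span of the matrices $a\otimes b(a)$, $a\in\Gamma$, has dimension
\[
\dim U\ge It+t\big(I(s-1)-s\big)=(I-1)J .
\]
Hence $\beta$ is admissible.
\end{proof}

\subsection{Proof of Main Theorem}

\begin{proof}[Proof of Theorem \ref{main}]
(step.1) The upper bound.\\
The slices of $T_0$ lie in the span of at most $K$ rank-one matrices. Enlarge this span by further rank-one matrices to a space $L$ of dimension $K$. The quotient map $\beta$ by $L$ is admissible. Now \eqref{excess} and Lemma \ref{bilinear} give (a).

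\medskip\noindent(step.2) Existence of an overshoot.\\
Take $\beta$ from Lemma \ref{allformats}, and let the slices of $T_0$ be a basis of its kernel. Then $T_0$ has rank $K$ and \eqref{excess} is an equality, so $2\lambda_K\ge IJK+1/2$. Lemma \ref{onemore} gives $2\lambda_{K+1}\le IJK$. This proves (b).

\medskip\noindent(step.3) The case of equality.\\
Let $K=(I-1)J$, so that $d=J$. Suppose that $T_0$ attains \eqref{bound}, and take $\beta$ as in (step.1). By \eqref{excess}, $\Theta(\beta)\ge K(J+(I-3)/2)$. Every zero belongs to some basis of zeros, so Lemma \ref{bilinear} forces $\theta=J+(I-3)/2$ at every zero. By Lemma \ref{topology}, $s(I)$ divides $J$. For the converse, repeat (step.2) with the map of Lemma \ref{extremal}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Part (a) follows from \eqref{asym}.

For (b), fix $I$ with $(I-3)/4>M+2$. Let $J$ be the largest multiple of $s(I)$ with $K=(I-1)J\le N$, so that $K=N-O(1)$. Pad the tensor of Theorem \ref{main}(c) with zeros to the format $N\times N\times N$, and put $\Delta=3N-I-J-K$.

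The span of the padded slices is the kernel of the map formed by $\beta$ and the entries of $a\otimes b$ outside the $I\times J$ block. Near each zero, this map is equivalent to $\beta$ together with the $2N-I-J$ new coordinates of $a$ and $b$. By Lemma \ref{reduction}, the padded tensor has rank $K$ and
\[
2\lambda_K=IJK+\frac{K(I-3)}{2}+K\Delta .
\]
By Lemma \ref{onemore}, its decompositions with $K+1$ components include a manifold of codimension $q=IJK+(K+1)\Delta$. Lemma \ref{manifold} with $\rho=q$ gives $2\lambda_{K+1}\le q$. Hence $\lambda_K-\lambda_{K+1}\ge K(I-3)/4-3N/2$, which exceeds $MN$ for large $N$.
\end{proof}

\section{Discussion}

\subsection{Examples and Tightness of the Bound}

The smallest format in the classification is $4\times4\times12$. Let the slices of $T_0$ be any basis of $\ker\beta_0$; they can be chosen with integer entries. By Lemma \ref{seed}, a best basis of zeros has eleven members of type 2 and one of type 1. Hence
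\[
\lambda_{12}(T_0)=\frac{144+11\cdot4+9/2}{2}=96.25,\qquad \lambda_{13}(T_0)\le96 .
\]
Here the bound of \cite{YW} is $119$, and \eqref{bound} is $99$.

For $H=K=(I-1)J$ and a true tensor of rank $K$, the bound of \cite{YW} lies $KI/2-1$ above $IJK/2$. In the formats where Theorem \ref{main}(c) gives equality, the largest actual excess is $K(I-3)/4$. So for large $I$, nearly half of that gap cannot be removed by any bound that depends only on the format and the ranks.

An overshoot does not require two typical ranks. For example, the format $5\times5\times21$ has the single typical rank $21$ \cite{SMS}, but it has $\nu=4$. On the other hand, our condition for the largest excess is the same Radon--Hurwitz condition under which the format $I\times J\times(I-1)J$ has two typical ranks.

The tensors with an overshoot form a null set. Indeed, by Sard's theorem almost every tensor is a regular value of $\Phi$, and a regular value in the image has $\lambda_H=IJK/2$. Thus our results do not contradict criteria that use generic learning coefficients \cite{DP}. Nor do we claim that the estimates in \cite{YW} show an actual descent, since the true tensor changes with $H$ there and the decreases are comparable to the reported errors.

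\subsection{Future Study}

The classification covers $H=K$ only. For other values of $H$ it is open, and we do not know whether a cubic format admits an overshoot. The exact maximum of $\lambda_K$ is also open for $\nu\ge4$ outside the cases of equality in Theorem \ref{main}(c). Finally, Corollary \ref{cor}(b) gives descents larger than any constant multiple of $N$, and one may ask whether descents of order $N^2$ occur at rank $O(N)$.

\section{Conclusion}

We proved that Bayesian CP decomposition with the correct rank can generalize worse than the unconstrained model, and that one redundant component can lower its RLCT. When the number of components equals the number of slices, we determined all formats in which the first phenomenon occurs. We also obtained the exact worst-case RLCT for an infinite family of formats for each $I\ge4$.

\end{document}
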